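# Meta-Kriging on a Bit Budget: Minimax Rates for the Spatial Variance from Large Random Subsets of Noisy Data

Claude

*Autonomous unpublished manuscript*

## 1 Part A: Concentration of Meta-Posteriors for the Spatial Variance

We determine how accurately the variance of a spatial Gaussian process can be learned when the data are split at random into large subsets that exchange a limited number of bits. The model is $y(s)=w(s)+\epsilon(s)$ on $[0,1]^d$. The errors are independent $N(0,\tau^2)$ variables, and $w$ is an independent centered Gaussian process with covariance $\theta\kappa(s-t)$. The leading example is the Matérn correlation

$$\kappa(s)=\frac{2^{1-\nu}}{\Gamma(\nu)}\big(\sqrt{2\nu}\,\phi|s|\big)^\nu\,\mathcal K_\nu\big(\sqrt{2\nu}\,\phi|s|\big).\tag{1}$$

We also cover the compactly supported correlation (CSC) obtained by multiplying (1) by a fixed, sufficiently smooth taper.

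Meta-kriging (Guhaniyogi and Banerjee, 2018) divides $N$ observations into $K$ subsets and merges the subset posteriors by the geometric median of Minsker et al. (2014). It aims at inference on both the surface and the covariance parameters. The theory in its web appendix treats the surface with the covariance held fixed, as do the sharper results of Guhaniyogi et al. (2017) and Hadji et al. (2022). Covariance parameters pose a different problem. All subsets observe the same realization of $w$, so they are dependent, and much of the information lies in products of observations from different subsets. We ask how much of it any method of combination can recover.

Let $a=1+2\nu/d$, let the subsets exchange $Kb$ bits in total, and put

$$D=\max(D_1,D_2),\qquad D_1=\Big(\frac N{\sqrt K}\Big)^{1/a},\qquad D_2=\min\big\{(Nb)^{1/(a+1)},\,N^{1/a}\big\}.\tag{2}$$

Suppose that the sites are independent and uniform, $\tau>0$ is fixed, and each subset has at least $D\log N$ observations. We prove that no procedure estimates $\theta$ with worst-case error of smaller order than $D^{-1/2}$, however many rounds of communication it uses. If $b\ge6\log_2N$, a single round attains this order.

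The argument has two steps. The first is a dimension-free information inequality for any number of interacting parties who observe a common Gaussian signal. The second applies it to the fine scales of $w$ and constructs matching procedures.

### 1.0.1 Notations

We work under the following assumptions.

(a) $N=nK\ge8$. Subset $k$ consists of the observations $y_{ki}=y(s_{ki})$, $i=1,\dots,n$, and all $N$ sites are independent and uniform on $[0,1]^d$. This is the result of partitioning a uniform design at random.

(b) $\kappa$ and $\tau^2>0$ are fixed and known, and $\theta$ lies in a compact interval $\Theta\subset(0,\infty)$ of positive length.

Knowledge of $\kappa$ and $\tau^2$ only strengthens a lower bound. Unknown $\phi$ and $\tau^2$ are treated in Theorem 1.3.

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ never depend on $N$, $K$, $b$, the protocol or $\theta\in\Theta$.

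*Smoothness of the surface:*

Write $\kappa(s)=\int e^{i\omega^\top s}f(\omega)\,d\omega$. We assume only that, for some $\nu>0$,

$$f(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}.\tag{3}$$

This holds for (1). It holds for the CSC under the taper condition of Furrer et al. (2006, Proposition 1).

*Protocols and meta posteriors:*

Each subset has a holder. A *$B$-bit protocol* proceeds in $B$ steps. At each step one holder writes a bit on a board that everyone can read. The speaker is determined by the board and by public random variables. The bit may also depend on the speaker's own data and private coins. In the spatial problem the public variables include all $N$ sites, and $B=Kb$. The *transcript* $M$ consists of the final board and the public variables. A protocol is *one-round* if each holder writes at most $b$ bits without reading the board.

A *meta posterior* $\pi^*$ is any probability distribution for $\theta$ computed from $M$. This includes medians, barycenters and products of subset posteriors transmitted with finite precision. It also includes the output of distributed optimization or distributed Markov chain Monte Carlo. Local computation is unrestricted.

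*Framework:*

Following Guhaniyogi and Banerjee (2018), we measure concentration by the Wasserstein distance to a point mass at the truth,

$$d_{W_1}(\pi^*,\delta_\theta)=\int|t-\theta|\,\pi^*(dt).$$

The probability $P_\theta$ covers the sites, the surface, the errors and all coins. With undivided data the optimal rate is $N^{-1/(2a)}$; see Chen et al. (2000), Tang et al. (2021) and, for a general efficiency theory, Castruccio (2026).

### 1.1 Results

We start with the information inequality, which involves no spatial structure.

**Theorem 1.1** *Let $W\sim N(0,I_p)$, and let holder $k$ observe $y_k=\Phi_kW+Z_k$. Here the $\Phi_k$ are fixed matrices, and $W,Z_1,\dots,Z_K$ are independent standard Gaussian vectors. Put*

$$v=\max_k\|\Phi_k\|^2,\qquad F=\sum_k\|\Phi_k\|_F^2.$$

*There is a universal constant $C$ such that, for every $B$-bit protocol and every symmetric matrix $\Lambda$ with $\|\Lambda\|\le1$,*

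$$\operatorname{Var}\big(E[W^\top\Lambda W\mid M]\big)\le C\,v\,(B+F).\tag{4}$$

**Remark:** The term $vF$ accounts for what the holders can learn from their own sums of squares. Beyond that, a bit is worth at most a constant times the signal-to-noise ratio $v$ of a single holder. This remains true when the pooled signal-to-noise ratio is large and the holders coordinate their measurements adaptively.

The interactive bounds of Braverman et al. (2016) and Barnes et al. (2020) require the holders' data to be independent given the parameter, which fails here. The closest result for dependent data is the two-party bound of Hadar et al. (2019) for estimating a correlation. It cannot be applied by merging our holders into two camps, because either camp alone would attain the full-data rate. Related lower bounds in computer science concern the Gap-Hamming problem (Chakrabarti and Regev, 2012) and the worst-case cost of computing a second frequency moment among many parties (Woodruff and Zhang, 2012).

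For the spatial model we impose the size condition

$$n\ge D\log N.\tag{5}$$

Since $D\le N^{1/a}$, it holds for every budget $b$ whenever $K\le N^{2\nu/(2\nu+d)}/\log N$.

**Theorem 1.2** *Assume (a), (b), (3) and (5). For every $Kb$-bit protocol, the Fisher information about $\theta$ in the transcript is at most $CD$ throughout $\Theta$. Moreover, every meta posterior satisfies*

$$\sup_{\theta\in\Theta}P_\theta\big[d_{W_1}(\pi^*,\delta_\theta)\ge cD^{-1/2}\big]\ge\tfrac13 .$$

The next result shows that this bound is attained without interaction.

**Theorem 1.3** *Assume (a), (b), (3), (5) and $b\ge6\log_2N$. There is a one-round protocol with a meta posterior such that*

$$\sup_{\theta\in\Theta}E_\theta\big[d_{W_1}(\pi^*,\delta_\theta)^2\big]\le C/D.$$

*For the Matérn model with known $\nu$ and $d\le4$, the same rate is attained for $\theta\phi^{2\nu}$ when $(\theta,\phi,\tau^2)$ is unknown, uniformly over any given compact subset of $(0,\infty)^3$.*

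**Remark:** Under these assumptions the minimax rate is $D^{-1/2}$, with no logarithmic gap, and interaction can improve only the constant. There are three regimes.

| Bits per subset | Order of the minimax squared error |
|---|---|
| $b\le N^{1/a}K^{-(a+1)/(2a)}$ | $(N/\sqrt K)^{-1/a}$ |
| $N^{1/a}K^{-(a+1)/(2a)}\le b\le N^{1/a}$ | $(Nb)^{-1/(a+1)}$ |
| $b\ge N^{1/a}$ | $N^{-1/a}$ |

In the first regime, one rounded number per subset is as good, up to a constant, as any use of the whole budget. The last assertion of Theorem 1.3 concerns $\theta\phi^{2\nu}$ because $\theta$ and $\phi$ cannot be estimated consistently on their own when $d\le3$ (Zhang, 2004).

The two procedures behind Theorem 1.3 adapt known devices. Local sums of squares, and a loss of $\sqrt K$, appear in the one-round signal detection theory of Szabó et al. (2023). Assigning blocks of coefficients to groups of machines, with an intermediate regime of the same form, appears in the one-round function estimation theory of Zhu and Lafferty (2018). The main contribution here is the lower bound, which shows that no interactive procedure improves on the better of the two.

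Finally, we find the price of full-data accuracy and compare it with the price under a geographical partition.

**Theorem 1.4** *Assume (b) and (3), and let $N\to\infty$.*

1. *Under the random partition (a), let $K\to\infty$ with $K\le N^{2\nu/(2\nu+d)}/\log N$. Protocols achieving $d_{W_1}(\pi^*,\delta_\theta)=O_P(N^{-1/(2a)})$ uniformly over $\Theta$ exist if and only if*
$$\liminf\ b\big/N^{d/(2\nu+d)}>0.$$
2. *Suppose instead that the $N$ uniform sites are divided according to a grid of $K\le N^{d/(2\nu+d)}$ congruent subcubes. Then one round with $6\log_2N$ bits per subset achieves that rate.*

**Remark:** The number $N^{d/(2\nu+d)}$ is the order of the number of coefficients of $w$ that the full data can resolve. To learn one scalar at the full-data rate, the average random subset must therefore send a number of bits proportional to the dimension of the entire resolvable surface. For the exponential covariance in the plane this is of order $N^{2/3}$, against $O(\log N)$ for contiguous blocks.

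The results do not cover a zero nugget or random subsets smaller than (5) allows. They concern rates of concentration, and make no claim about sharp constants or the coverage of credible intervals.

## Part B: Proofs of the results

We use two elementary Gaussian facts. For $y\sim N(0,\Sigma)$ and $0\preceq R\preceq\Sigma$, put

$$\mathcal Q_R(y)=y^\top\Sigma^{-1}R\Sigma^{-1}y-\operatorname{tr}(\Sigma^{-1}R).$$

This variable is centered, and

$$E\mathcal Q_R^2=2\|\Sigma^{-1/2}R\Sigma^{-1/2}\|_F^2\le2\operatorname{tr}(\Sigma^{-1}R).\tag{6}$$

If $y$ is the sum of $\Phi W$, with $W\sim N(0,I_p)$, and an independent centered Gaussian vector, then Gaussian conditioning gives

$$E\big[\,|W|^2-p\mid y\big]=\mathcal Q_{\Phi\Phi^\top}(y).\tag{7}$$

The first lemma describes what a protocol does to independent inputs. For $x>0$ let

$$h(x)=x-1-\log x,\qquad\chi(x)=\max(1-x,-1).$$

Treating $x\le2$ and $x>2$ separately, one checks that

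$$1-x\le\chi(x),\qquad|\chi|\le1,\qquad\chi^2\le4h,\qquad|\chi+\log|\le h.\tag{8}$$

Functions of symmetric matrices are defined through their eigenvalues.

**Lemma 1.5** *Fix the public variables of a $B$-bit protocol with independent inputs $X_1,\dots,X_K$, private coins included. Let $g_k\sim N(0,I_p)$ be a function of $X_k$, with conditional mean $\mu_k$ and conditional covariance $\Sigma_k$ given $M$. Put $H_k=\chi(\Sigma_k)$ and $\iota_k=E\{|\mu_k|^2+\operatorname{tr}h(\Sigma_k)\}$. Then:*

1. *$\sum_k\iota_k\le2B$ and $E\|H_k\|_F^2\le4\iota_k$. Also $E\mu_k=0$, and $E\mu_k^\top\mu_l=0$ for $k\ne l$.*
2. *For each fixed $S\subset\{1,\dots,K\}$, one can write $\sum_{k\in S}H_k=\Omega_1+\Omega_2$ with $\Omega_1,\Omega_2$ symmetric, so that each of $E\|\Omega_1\|_F^2$, $E\|\Omega_2\|_*$ and $E\operatorname{tr}\Omega_1$ is at most $4\sum_{k\in S}\iota_k$.*

**Proof** The inputs that produce a given partial board form a product set, and a new bit changes only the speaker's factor. Hence the inputs are independent given any partial board. In particular $E\mu_k^\top\mu_l=Eg_k^\top g_l=0$. The conditional laws of the $g_k$ are absolutely continuous, so $\Sigma_k\succ0$.

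A Gaussian law maximizes entropy for a given covariance. The Kullback–Leibler divergence of the conditional law of $g_k$ from $N(0,I_p)$ is therefore at least $\{|\mu_k|^2+\operatorname{tr}h(\Sigma_k)\}/2$. By conditional independence, the expected sum of these divergences is the mutual information between $(g_1,\dots,g_K)$ and $M$, which is at most $B\log2$. Together with (8), this proves part 1.

For part 2, put $Y=\sum_{k\in S}\log\Sigma_k$ and $\iota_S=\sum_{k\in S}\iota_k$. For fixed symmetric $H$, the map $\Sigma\mapsto\operatorname{tr}\exp(H+\log\Sigma)$ is concave on positive definite matrices (Lieb, 1973, Theorem 6). It is also increasing in the semidefinite order. We iterate this fact in the manner of Tropp (2012).

Reveal the board one bit at a time. When holder $k$ speaks, only the $k$th conditional covariance changes, and its conditional expectation is at most its previous value. Thus $\operatorname{tr}e^Y$, computed from the partial board, is a supermartingale starting at $p$. Since $E\operatorname{tr}(I-\Sigma_k)=E|\mu_k|^2$, it follows that

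$$E\operatorname{tr}(e^Y-I-Y)\le-E\operatorname{tr}Y=\iota_S .$$

Split $Y=Y_1+Y_2$ spectrally, with $Y_1$ carrying the eigenvalues in $[-1,1]$. The inequality $e^x-1-x\ge\min(x^2,|x|)/e$ gives $E(\|Y_1\|_F^2+\|Y_2\|_*)\le e\,\iota_S$. Take

$$\Omega_1=-Y_1,\qquad\Omega_2=-Y_2+\sum_{k\in S}(H_k+\log\Sigma_k).$$

By (8), $E\|\Omega_2\|_*\le(e+1)\iota_S$. Finally, $E\operatorname{tr}\Omega_1=-E\operatorname{tr}Y+E\operatorname{tr}Y_2\le(1+e)\iota_S$. ∎

We will need a matrix that damps the directions in which $\sum_{k\in S}H_k$ is large and that changes little when one term is removed. Because the sum is indefinite, we use a complex resolvent.

**Lemma 1.6** *Let $P\succeq0$, $\Omega_1$ and $\Omega_2$ be real symmetric matrices, and let $\Omega=\Omega_1+\Omega_2$. Put*

$$G=(I+P+i\Omega)^{-1},\quad A=\operatorname{Re}G,\quad Q=A\Omega A,\quad t=\operatorname{tr}P+\|\Omega_1\|_F^2+\|\Omega_2\|_* .$$

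*Then $\|G\|\le1$, $0\preceq A\preceq I$ and $\|Q\|\le\frac12$. For every real vector $x$,*

$$(Gx)^*P(Gx)\le x^\top(I-A)x.\tag{9}$$

*Furthermore,*

$$\operatorname{tr}(I-A)\le2t,\qquad\|Q\|_F^2\le t,\qquad\operatorname{tr}Q\le\operatorname{tr}\Omega_1+4t.\tag{10}$$

**Proof** The Hermitian part of $I+P+i\Omega$ is at least $I$, so $G$ exists and $\|G\|\le1$. Since $G$ equals its transpose, $A$ is symmetric. For real $x$ and $\zeta=Gx$ we have $x^\top Ax=\zeta^*(I+P)\zeta$, and hence

$$x^\top(I-A)x=|x-\zeta|^2+\zeta^*P\zeta.\tag{11}$$

This proves $0\preceq A\preceq I$ and (9).

Write $\zeta=V+i\tilde V$, so that $V=Ax$. The imaginary part of $(I+P+i\Omega)\zeta=x$ reads $\Omega V=-(I+P)\tilde V$. Therefore

$$|x^\top Qx|=|V^\top(I+P)\tilde V|\le\tfrac12\zeta^*(I+P)\zeta\le\tfrac12|x|^2 .$$

Let $r=\operatorname{tr}(I-A)$. Summing (11) over an orthonormal basis gives $\|I-G\|_F^2\le r$. Since $I-G=G(P+i\Omega)$ and $\operatorname{tr}\Omega_1$ is real,

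$$r=\operatorname{Re}\operatorname{tr}\{GP+i(G-I)\Omega_1+iG\Omega_2\}\le\operatorname{tr}P+\sqrt r\,\|\Omega_1\|_F+\|\Omega_2\|_*.$$

Thus $r\le2t$. Next,

$$\|Q\|_F^2=\operatorname{tr}(QA\Omega A)\le\|Q\|_F\|\Omega_1\|_F+\tfrac12\|\Omega_2\|_*,$$

which gives $\|Q\|_F^2\le t$. Lastly, $\|I-A^2\|_F^2\le4r\le8t$, so

$$\operatorname{tr}Q=\operatorname{tr}\Omega_1-\operatorname{tr}\{\Omega_1(I-A^2)\}+\operatorname{tr}(\Omega_2A^2)\le\operatorname{tr}\Omega_1+(\sqrt8+1)t.\qquad∎$$

To prove Theorem 1.1, we show that $|W|^2$ keeps most of its variance given $M$. We do so by dilating $W$ in the directions that the protocol has not measured. Those directions depend on the data. A random fraction $v$ of the holders is enough to locate them, and reveals little about $W$. The exchange between sampled and unsampled holders in Step 4 resembles the leave-one-out analysis of row sampling by Cohen et al. (2015).

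**Proof of Theorem 1.1** All constants in this proof are universal. Fix the public variables, and first take $\Lambda=I$. Put $T=|W|^2/2$ and $\beta=v(B+F)$. If $v\ge1$, then (6) and (7) give $\operatorname{Var}(E[T\mid M])\le F/2\le\beta$. The case $v=0$ is trivial, so assume $0<v<1$.

*Step 1: splitting the noise.* Write $Z_k=(\xi_k+\eta_k)/\sqrt2$ with independent standard Gaussian $\xi_k$ and $\eta_k$. Put $U_k=\sqrt2\,\Phi_kW+\xi_k$, so that $y_k=(U_k+\eta_k)/\sqrt2$. With further independent $\eta_k'\sim N(0,I_p)$, unused by the protocol, define the standard Gaussian vectors

$$g_k=v^{-1/2}\Phi_k^\top\eta_k+(I-\Phi_k^\top\Phi_k/v)^{1/2}\eta_k' .$$

Given $(W,\xi_1,\dots,\xi_K)$, the holders have independent inputs. We apply Lemma 1.5 under this conditioning and use its notation.

By the product structure, the probability of a given board conditional on $(W,\xi_1,\dots,\xi_K)$ is $\prod_kp_k(U_k)$. Each $p_k$ depends on the board and is the convolution of a $[0,1]$-valued function with the standard Gaussian density. For boards of positive probability, $p_k$ is positive and smooth. Differentiating the convolution gives

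$$\mu_k=v^{-1/2}\Phi_k^\top\nabla\log p_k(U_k),\qquad\Sigma_k=I+v^{-1}\Phi_k^\top\nabla^2\log p_k(U_k)\,\Phi_k.\tag{12}$$

In particular, $H_k$ is a function of $(M,U_k)$ alone.

*Step 2: revealing a sample of holders.* Let $S$ contain each $k$ independently with probability $v$, independently of everything else. Let $\mathcal F$ be generated by $M$, $S$, the $U_k$ with $k\in S$, and the $\xi_k$ with $k\notin S$. Given $\mathcal F$, the vector $W$ has density proportional to $e^{-\Psi}$, where

$$\Psi(x)=\tfrac12|x|^2+\tfrac12\sum_{k\in S}|U_k-\sqrt2\,\Phi_kx|^2-\sum_{k\notin S}\log p_k(\sqrt2\,\Phi_kx+\xi_k).$$

By (12),

$$W-\nabla\Psi(W)=\sqrt2\sum_{k\in S}\Phi_k^\top\xi_k+\sqrt{2v}\sum_{k\notin S}\mu_k,\tag{13}$$

$$\nabla^2\Psi(W)=I+2\sum_{k\in S}\Phi_k^\top\Phi_k+2v\sum_{k\notin S}(I-\Sigma_k).\tag{14}$$

Given $S$, the summands in (13) are orthogonal in $L_2$, by Lemma 1.5. The expected squared norm of (13) is thus at most $2vF+4vB\le4\beta$.

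Let $\gamma=N(0,I_p)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\pi\|\gamma)\le\frac12\int|\nabla\log(d\pi/d\gamma)|^2d\pi$. Hence the expected divergence of the law of $W$ given $\mathcal F$ from $\gamma$ is at most $2\beta$.

For symmetric $R$ with $\|R\|\le1$, diagonalization gives

$$\log\int e^{(x^\top Rx-\operatorname{tr}R)/4}\,d\gamma(x)\le\|R\|_F^2/8.$$

We combine this with the entropy inequality $\int u\,d\pi\le\mathrm{KL}(\pi\|\gamma)+\log\int e^u\,d\gamma$. For every $\mathcal F$-measurable symmetric $R$ with $\|R\|\le1$, we obtain

$$E\,W^\top RW\le E\operatorname{tr}R+\tfrac12E\|R\|_F^2+8\beta.\tag{15}$$

*Step 3: choosing the dilation.* Put $P_k=H_k^2+\Phi_k^\top\Phi_k$. Apply Lemma 1.6 to

$$P=\sum_{k\in S}P_k,\qquad\Omega=\sum_{k\in S}H_k,$$

with the decomposition of $\Omega$ from Lemma 1.5. The matrices $G$, $A$ and $Q$ are $\mathcal F$-measurable. Each holder is sampled with probability $v$, so Lemma 1.5 gives $Et\le C\beta$ and $E\operatorname{tr}\Omega_1\le C\beta$. Define

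$$\zeta=GW,\qquad V=AW=\operatorname{Re}\zeta,\qquad\ell=W^\top(I-A)W.$$

Apply (15) with $R=I-A$ and with $R=Q$. By (10) and $\|I-A\|_F^2\le\operatorname{tr}(I-A)$,

$$E\ell\le C\beta,\qquad E\,V^\top\Omega V\le C\beta.\tag{16}$$

Writing $r_k^2=\zeta^*P_k\zeta$, we also have from (9) that

$$\sum_{k\in S}|\Phi_kV|^2\le\sum_{k\in S}r_k^2\le\ell.\tag{17}$$

*Step 4: passing to the unsampled holders.* For $k\in S$, let $G_{-k}$, $\zeta_{-k}$ and $V_{-k}$ be defined with $S\setminus\{k\}$ in place of $S$. Neither $W$ nor the $H_k$ depend on $S$. Adding $k$ to a set that does not contain it multiplies the probability of that set by $v/(1-v)$. Therefore

$$v\,E\sum_{k\notin S}V^\top H_kV=(1-v)\,E\sum_{k\in S}V_{-k}^\top H_kV_{-k}.\tag{18}$$

The resolvent identity gives $\zeta_{-k}-\zeta=G_{-k}(P_k+iH_k)\zeta$. Since $G_{-k}$, $H_k$ and $\Phi_k$ have norm at most one,

$$|V_{-k}-V|\le\sqrt2\,|H_k\zeta|+|\Phi_k\zeta|\le\sqrt3\,r_k .$$

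As $|H_kV|\le r_k$, it follows that

$$V_{-k}^\top H_kV_{-k}\le V^\top H_kV+(2\sqrt3+3)\,r_k^2.$$

Sum over $k\in S$ and use (16)–(18). This yields

$$v\,E\sum_{k\notin S}V^\top H_kV\le(1-v)\,E\big(V^\top\Omega V+7\ell\big)\le C\beta.\tag{19}$$

*Step 5: a conditional Cramér–Rao inequality.* Let $\Xi=V^\top\nabla\Psi(W)-\operatorname{tr}A$. Given $\mathcal F$, the matrix $A$ is constant, and integration by parts gives

$$E[\Xi\mid\mathcal F]=0,\qquad E[T\Xi\mid\mathcal F]=E[W^\top AW\mid\mathcal F],$$

$$E[\Xi^2\mid\mathcal F]=E[V^\top\nabla^2\Psi(W)V\mid\mathcal F]+\operatorname{tr}A^2 .$$

These integrations are valid because $e^{-\Psi}$ has a Gaussian factor, while $p_k$, its derivatives and $|\nabla p_k|^2/p_k$ are bounded.

Now $\operatorname{Var}(T\mid\mathcal F)\ge E[T\Xi\mid\mathcal F]-\frac14E[\Xi^2\mid\mathcal F]$. Insert (14), and use $I-\Sigma_k\preceq H_k$, $|V|\le|W|$ and $\operatorname{tr}A^2\le p$. By (16), (17) and (19),

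$$E\operatorname{Var}(T\mid\mathcal F)\ge p-E\ell-\tfrac14\big(2p+2E\ell+C\beta\big)\ge\tfrac p2-C'\beta.$$

Since $\operatorname{Var}T=p/2$ and $M$ is $\mathcal F$-measurable, $\operatorname{Var}(E[T\mid M])\le C'\beta$. This proves (4) for $\Lambda=I$.

If $\Lambda$ is an orthogonal projection, make $(I-\Lambda)W$ public and apply the result on the range of $\Lambda$. Neither $v$ nor $F$ increases. In general,

$$\Lambda=\int_0^1\big\{\mathbf 1_{(x,1]}(\Lambda)-\mathbf 1_{[-1,-x)}(\Lambda)\big\}\,dx,$$

and Minkowski's inequality completes the proof. ∎

We now return to the spatial model. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $\kappa$ on $L_2[0,1]^d$. Then $w=\sum_j\sqrt{\theta\lambda_j}\,W_je_j$, with independent standard normal $W_j$.

**Lemma 1.7** *Under (3), $\lambda_j\asymp j^{-a}$, and $\sup_s\sum_{j>J}\lambda_je_j(s)^2\lesssim J^{1-a}$ for all $J\ge1$.*

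**Proof** By (3), the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ on the cube is the Sobolev space of order $\nu+d/2=ad/2$, with an equivalent norm (Wendland, 2004, Chapter 10). The $\sqrt{\lambda_j}$ are the approximation numbers of its embedding in $L_2$. These are of order $j^{-a/2}$ (Edmunds and Triebel, 1996, Section 3.3).

Fix $s$, and put $u=\sum_{j>J}\lambda_je_j(s)e_j$ and $x=\sum_{j>J}\lambda_je_j(s)^2$. Then $u(s)=\|u\|_{\mathcal H}^2=x$ and $\|u\|_2^2\le\lambda_{J+1}x$. The Sobolev interpolation inequality $\|u\|_\infty\lesssim\|u\|_2^{1-1/a}\|u\|_{\mathcal H}^{1/a}$ gives $x\lesssim\lambda_{J+1}^{1-1/a}$. ∎

**Proof of Theorem 1.2** Given the sites, the data have covariance $\Sigma=R+\tau^2I$, where $R$ is the covariance matrix of $w$ at the sites. The score for $\theta$ is $\mathcal Q_R(y)/(2\theta)$. The probability of each board is a Gaussian integral of a bounded function, so it is smooth in $\theta$. The score of the transcript is $E[\mathcal Q_R\mid M]/(2\theta)$.

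Let $J_0=\lceil D\rceil$ and $J_1\ge J_0$. Split $R=R_1+R_2+R_3$ according to the index ranges $j\le J_0$, $J_0<j\le J_1$ and $j>J_1$. The form $\mathcal Q_R$ splits accordingly. By (7), (6) and Lemma 1.7,

$$E\mathcal Q_{R_1}^2\le2J_0,\qquad E\mathcal Q_{R_3}^2\lesssim NJ_1^{1-a}.\tag{20}$$

If $b>N^{1/a}$, then $D=N^{1/a}$. Taking $J_1=J_0$ in (20) proves the information bound in this case.

Suppose $b\le N^{1/a}$, and take $J_1=\lceil N^{1/(a-1)}\rceil$. Both terms in (20) are then $O(D)$. For the middle range, let $W=(W_j)_{J_0<j\le J_1}$. By (7),

$$E[\mathcal Q_{R_2}\mid M]=E\big[\,|W|^2-(J_1-J_0)\mid M\big].$$

Making all the other $W_j$ public can only increase the variance of this conditional expectation. After subtracting their contribution and dividing by $\tau$, we are in the setting of Theorem 1.1. The $i$th row of $\Phi_k$ is $\tau^{-1}\big(\sqrt{\theta\lambda_j}\,e_j(s_{ki})\big)_{J_0<j\le J_1}$.

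By Lemma 1.7, every row has squared norm at most $r=CJ_0^{1-a}$, so $F\le Nr$. The rows are independent, and $\|E\Phi_k^\top\Phi_k\|\le\mu=CnJ_0^{-a}$. For a sum of independent positive semidefinite matrices of norm at most $r$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$P\big[\|\Phi_k\|^2\ge x\big]\le J_1(e\mu/x)^{x/r}\le J_1e^{-x/r},\qquad x\ge e^2\mu.$$

A union bound over $k$, followed by (5), shows that

$$Ev\le e^2\mu+r\{1+\log(KJ_1)\}\lesssim J_0^{-a}(n+J_0\log N)\lesssim nD^{-a}.$$

Apply Theorem 1.1 given the sites, and average over them:

$$E\big(E[\mathcal Q_{R_2}\mid M]\big)^2\lesssim nD^{-a}\big(Kb+ND^{1-a}\big)=NbD^{-a}+\frac{N^2}KD^{1-2a}\le2D.$$

The last step uses (2). The Fisher information is therefore at most $CD$.

Integrating the score in $\theta$ bounds the total variation distance between the laws of $M$ under $\theta_0$ and $\theta_1$ by $C|\theta_1-\theta_0|\sqrt D$. Choose $\theta_0,\theta_1\in\Theta$ at distance $2cD^{-1/2}$, with $c$ so small that this bound is at most $1/3$. The events $\{d_{W_1}(\pi^*,\delta_{\theta_i})<cD^{-1/2}\}$, $i=0,1$, are disjoint. Their probabilities under the respective $P_{\theta_i}$ sum to at most $4/3$, so one of them is at most $2/3$. ∎

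For the upper bounds we use localized test functions. Fix an integer $m$ with $4m\ge2\nu+d+2$. Choose a smooth real function $\varphi$, compactly supported in $(0,1)^d$, such that $\psi=\Delta^m\varphi$ has unit $L_2$ norm. For an integer $L\ge1$, put $J=L^d$ and

$$\psi_j(s)=L^{d/2}\psi(Ls-j),\qquad c_j=\int w\psi_j,\qquad j\in\{0,\dots,L-1\}^d.$$

The $\psi_j$ are orthonormal and are supported in distinct cells of a grid.

**Lemma 1.8** *Under (3), each $c_j$ has variance $\theta u_L$, where $u_L\asymp J^{-a}$. Moreover, $\bar\theta=\sum_jc_j^2/(Ju_L)$ satisfies $E(\bar\theta-\theta)^2\lesssim1/J$.*

**Proof** With $\hat\psi(\omega)=\int e^{i\omega^\top s}\psi(s)\,ds$, stationarity and (3) give

$$u_L=\int f(L\omega)|\hat\psi(\omega)|^2d\omega\gtrsim L^{-2\nu-d}=J^{-a}.\tag{21}$$

For a real vector $x$, put $z=\sum_jx_j\psi_j$ and $z_0=\sum_jx_jL^{d/2}\varphi(L\cdot-j)$. Then $|\hat z(\omega)|=(|\omega|/L)^{2m}|\hat z_0(\omega)|$. Splitting the integral at $|\omega|=L$, we get

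$$\operatorname{Var}\Big(\sum_jx_jc_j\Big)\lesssim\int|\omega|^{-2\nu-d}|\hat z(\omega)|^2d\omega\lesssim J^{-a}\big(\|z_0\|_2^2+\|z\|_2^2\big)\lesssim J^{-a}|x|^2.$$

So the covariance matrix of $(c_j)$ has norm $O(J^{-a})$. This gives $u_L\lesssim J^{-a}$ and $\operatorname{Var}(\sum_jc_j^2)\lesssim J^{1-2a}$. Since $E\bar\theta=\theta$, the result follows. ∎

We also use the following variance formula. Let $X_1,\dots,X_g$, $g\ge2$, be independent vectors with common mean $\mu$ and covariance $\Gamma$. Then $U=\sum_{i\ne l}X_i^\top X_l/\{g(g-1)\}$ satisfies

$$EU=|\mu|^2,\qquad\operatorname{Var}U=\frac{4\mu^\top\Gamma\mu}g+\frac{2\operatorname{tr}\Gamma^2}{g(g-1)}.\tag{22}$$

Put $\rho=\tau^2+\|w\|_\infty^2$. Under (3) the process has continuous paths, so all moments of $\rho$ are bounded over $\Theta$.

**Proof of Theorem 1.3** We construct an estimator $\hat\theta$ and let $\pi^*$ be the point mass at its projection onto $\Theta$. Note that (5) implies $n\ge2$.

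*Protocol I, used when $D_2<6D_1$.* Take $L=\lfloor D_1^{1/d}\rfloor$, so that $J\asymp D$ and $J^{2a}\le Nn$. Given $w$, the vectors $y_{ki}(\psi_j(s_{ki}))_j$ are independent, with mean $(c_j)$ and covariance at most $\rho I$. Holder $k$ computes the statistic $U$ of (22) from its $n$ vectors and sets $\hat\theta_k=U/(Ju_L)$. The average $\hat\theta$ of the $\hat\theta_k$ has conditional mean $\bar\theta$. By (22) and Lemma 1.8,

$$E(\hat\theta-\theta)^2\lesssim\frac1J+\frac{J^{a-1}}N+\frac{J^{2a-1}}{Nn}\lesssim\frac1J.\tag{23}$$

Each holder truncates $\hat\theta_k$ to $[-N^3,N^3]$ and rounds it to a multiple of $N^{-2}$. This takes at most $6\log_2N$ bits. Since $|\sum_j\psi_j(s)\psi_j(s')|\lesssim J$ and $J^a\le N$, we have $\max_k|\hat\theta_k|\lesssim N\sum_{k,i}y_{ki}^2$. By Markov's inequality, the probability of any truncation is $O(1/N)$. The loss after projection is bounded, so truncation and rounding preserve (23).

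*Protocol II, used when $D_2\ge6D_1$.* Put $b'=\min(b,N^{1/a})$, so that $D=(Nb')^{1/(a+1)}\ge b'$. Take $L=\lfloor D^{1/d}\rfloor$. Divide the $J$ indices into $q\le3D/b'$ blocks of size at most $b'$, and assign each block its own group of $g=\lfloor K/q\rfloor$ holders. Since $K/q\ge D^a/(3n)\ge2$, and by (5), we have

$$g\ge2,\qquad ng\gtrsim J^a,\qquad n\lesssim J^a,\qquad J\le n.\tag{24}$$

For each $j$ in its block, holder $k$ computes $X_{kj}=n^{-1/2}\sum_iy_{ki}\psi_j(s_{ki})$. It encodes this number by the standard device of a random threshold, sending the single bit $\mathbf 1\{X_{kj}>T_{kj}\}$. The $T_{kj}$ are independent public variables with density $\frac12(1+|t|)^{-2}$. The bit is decoded as

$$\tilde X_{kj}=2(1+|T_{kj}|)^2\big(\mathbf 1\{X_{kj}>T_{kj}\}-\mathbf 1\{0>T_{kj}\}\big).$$

Given the data, the $\tilde X_{kj}$ are independent, with means $X_{kj}$ and second moments at most $(1+|X_{kj}|)^3$. Also, since $\|\psi_j\|_\infty^2\lesssim J$,

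$$E[X_{kj}^4\mid w]\lesssim n^2c_j^4+\rho^2(1+J/n).$$

Given $w$, the decoded vectors of different holders are therefore independent. On its block, each has mean $(\sqrt n\,c_j)$ and covariance at most $\operatorname{diag}(\gamma_j)$, where $\gamma_j=C(1+\rho^2+n^2c_j^4)$. By (24) and Lemma 1.8, every fixed moment of $\gamma_j$ is bounded.

Form the statistic of (22) within each group, sum over the groups, and divide by $nJu_L$. The resulting $\hat\theta$ has conditional mean $\bar\theta$, and

$$E\operatorname{Var}(\hat\theta\mid w)\lesssim J^{2a-2}\sum_jE\Big\{\frac{\gamma_jc_j^2}{ng}+\frac{\gamma_j^2}{(ng)^2}\Big\}\lesssim\frac{J^{a-1}}{ng}+\frac{J^{2a-1}}{(ng)^2}\lesssim\frac1J .$$

Lemma 1.8 and $J\asymp D$ complete the proof of the first assertion.

*Unknown $\phi$ and $\tau^2$.* Neither protocol uses $\tau^2$, and $\phi$ enters only through the divisor $u_L=u_L(\phi)$. The Matérn spectral density is $f(\omega)=c_{\nu,d}\,\phi^{2\nu}(2\nu\phi^2+|\omega|^2)^{-\nu-d/2}$. By the choice of $m$, $\int|\omega|^{-2\nu-d-2}|\hat\psi(\omega)|^2d\omega<\infty$. Hence (21) gives

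$$u_L(\phi)/u_L(1)=\phi^{2\nu}\{1+O(L^{-2})\},$$

uniformly on compact sets. Use the divisor $u_L(1)$, and project onto a compact interval containing all possible values of $\theta\phi^{2\nu}$. The added squared bias is $O(L^{-4})$, which is $O(1/J)$ for $d\le4$. All the moment bounds above hold uniformly on compact parameter sets. ∎

**Proof of Theorem 1.4** In part 1, condition (5) holds for every $b$. If $b/N^{1/a}\to0$ along a subsequence, then $D/N^{1/a}\to0$ along it, because $K\to\infty$. Theorem 1.2 then excludes the stated rate. If $b\gtrsim N^{1/a}$, then $D\asymp N^{1/a}$ and eventually $b\ge6\log_2N$, so Theorem 1.3 gives the rate.

For part 2, let $L$ be the largest multiple of $K^{1/d}$ with $L^d\le N^{1/a}$. Then $J\asymp N^{1/a}$, and every cell of the fine grid lies in one subcube. Consider the unrounded estimator of Protocol I computed from all $N$ observations as a single subset. By (23) with $n=N$, its mean squared error is $O(N^{-1/a})$.

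Only pairs of sites in the same cell contribute to this estimator. It is therefore a sum of $K$ terms, each computable by one holder. Each term is bounded in absolute value by $CN\sum_{k,i}y_{ki}^2$. Truncating and rounding the terms as in Protocol I preserves the rate. ∎

## References

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*. arXiv:1902.02890.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*. arXiv:1506.07216.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing 41*(5), 1299–1317.

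Chen, H.-S., D. G. Simpson, and Z. Ying (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica 10*, 141–156.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. *Proceedings of ITCS*.

Edmunds, D. E. and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Furrer, R., M. G. Genton, and D. Nychka (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics 15*(3), 502–523.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*(4), 1061–1083.

Guhaniyogi, R. and S. Banerjee (2018). Meta-kriging: Scalable Bayesian modeling and inference for massive spatial datasets, with Web Appendix. *Technometrics 60*(4), 430–444.

Guhaniyogi, R., C. Li, T. D. Savitsky, and S. Srivastava (2017). A divide-and-conquer Bayesian approach to large-scale kriging. arXiv:1712.09767.

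Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. *Proceedings of STOC*. arXiv:1901.09100.

Hadji, A., T. Hesselink, and B. Szabó (2022). Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150.

Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics 11*, 267–288.

Minsker, S., S. Srivastava, L. Lin, and D. B. Dunson (2014). Robust and scalable Bayes via a median of subset posterior measures. arXiv:1403.2660.

Szabó, B., L. Vuursteen, and H. van Zanten (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *The Annals of Statistics 51*(3). arXiv:2202.00968.

Tang, W., L. Zhang, and S. Banerjee (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *Journal of the Royal Statistical Society, Series B 83*(5), 1044–1070.

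Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*(4), 389–434.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Woodruff, D. P. and Q. Zhang (2012). Tight bounds for distributed functional monitoring. *Proceedings of STOC*.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association 99*(465), 250–261.

Zhu, Y. and J. Lafferty (2018). Distributed nonparametric regression under communication constraints. *Proceedings of ICML*.
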